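\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\uA}{\underline{A}}
\newcommand{\oA}{\overline{A}}

\title{A short proof of exponential decay in operator compression\\
via energy decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the exponential decay theorem of Hou,
Huang, Lam and Zhang, with its original hypotheses and constants. The theorem
concerns a symmetric positive definite matrix given as a sum of positive
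semidefinite {\bf energy elements}, and a coarse space built on disjoint
patches. Suppose that on the complement of the coarse space the {\bf closed
energy} of each patch is at most $\alpha$ times its {\bf interior energy}. Then
every added layer of patches multiplies the squared localization error of an
energy minimizing basis vector by at most $1-1/\alpha$. We prove this by
truncating the error at a patch boundary, subtracting $1/\alpha$ times the
result, and expanding a square. The contraction uses no auxiliary iteration,
spectral argument or comparison of matrix inverses. A supplementary argument
shows that, under the same hypotheses, truncations also yield the sharper bound
usually obtained from Chebyshev polynomials.
\end{abstract}

\section{Introduction}

Sparse symmetric positive definite (SPD) systems, such as those produced by
graphs and by finite element discretizations, can often be replaced by much
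smaller systems at a controlled loss of accuracy. Hou, Huang, Lam and Zhang
\cite{HHLZ} developed such a compression, and a multilevel solver based on it,
using only a decomposition of the matrix into positive semidefinite pieces.
Their coarse basis vectors minimize energy under linear constraints and are in
general dense. The method is fast because these vectors are exponentially close
to the solutions of local problems. This is the theorem titled ``Exponential
decay'' in \cite[Section 3.2]{HHLZ}. The sparsity and complexity estimates of
the compression and of the solver rest on it, and we regard it as the main
theorem of that paper. Our purpose is to give it a simpler proof.

\subsection{Overview of our results}

Let an SPD matrix $A$ be given with an energy decomposition, a partition of the
coordinates into disjoint patches, and a coarse space spanned by vectors that
are each supported in one patch. Let $\psi$ be an energy minimizing basis
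vector attached to a patch $P$, and let $\psi^k$ be the minimizer among vectors
supported in the $k$-layer neighborhood $S_k$ of $P$. With the local constants
$\alpha<\infty$ and $\delta(P)$ of Definition~\ref{def:factors},
Theorem~\ref{thm:main} states that
\[
\|\psi^k-\psi\|_A^2\le\Big(\frac{\alpha-1}{\alpha}\Big)^k\|\psi^0-\psi\|_A^2
\le\Big(\frac{\alpha-1}{\alpha}\Big)^k\delta(P).
\]
The idea is to restrict the error $r=\psi^k-\psi$ to $S_{k+1}$. The resulting
vector $y$ satisfies
\[
\langle r,y\rangle_A=\|r\|_A^2,\qquad \|y\|_A^2\le\alpha\|r\|_A^2 .
\]
Hence $\psi^k-y/\alpha$, which competes with $\psi^{k+1}$, has squared error at
most $(1-1/\alpha)\|r\|_A^2$. All supporting facts are proved below, and no
result of \cite{HHLZ} is assumed.

\subsection{Previous Works}

Exponential localization of such bases was proved for elliptic equations by
M{\aa}lqvist and Peterseim \cite{MP}, and in the form of constrained energy
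minimization by Owhadi \cite{O} and by Hou and Zhang \cite{HZ}. These proofs use
cutoff functions. They show that the energy of the tail of $\psi$ decays, and
then convert this into a bound on the localization error. The cutoff does not
preserve the constraints, and the defect has to be estimated. A recent analysis
of network models \cite{ZZYC} has the same two stages. Using a cut-off copy of
$\psi$ as a trial vector is an idea we take from this line of work.

The simplest earlier approach that we know is the subspace iteration of
Kornhuber and Yserentant \cite{KY} and of Kornhuber, Peterseim and Yserentant
\cite{KPY}. Owhadi and Scovel \cite[Theorem 6.4]{OS} put it in an abstract form.
One builds an additive Schwarz operator, bounds its spectrum, and follows the
supports of the iterates. The approach is related to the polynomial method for
inverses of band matrices \cite{DMS}, and Hu and Vassilevski \cite{HV} use
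polynomials in a similar way for aggregation-based coarse spaces.

The proof in \cite{HHLZ} adapts \cite{OS}. It writes $\psi^k-\psi$ and
$\psi^k-\psi^{k+1}$ with explicit projection matrices, and compares them by
inverting a chain of block matrix inequalities. We keep its plan of contracting
the error one layer at a time, and we obtain the contraction from a single trial
vector. Damping a correction by the reciprocal of a stability constant is a
familiar device in subspace correction methods \cite{Xu}. Our contribution is
the observation that the truncated error can itself serve as the correction. We
have not found this argument in the literature.

\subsection{Outline}

Section~\ref{sec:prelim} introduces the local energies, and
Section~\ref{sec:compression} proves the theorem. Section~\ref{sec:further}
records a consequence and a sharper rate. These are not needed for the theorem,
and their proofs are placed in the Appendix. Section~\ref{sec:conclusion}
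concludes.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next are those of \cite{HHLZ}. Let $A$
be an $n\times n$ SPD matrix, and put $\langle x,y\rangle_A=x^TAy$ and
$\|x\|_A^2=x^TAx$. We fix an orthonormal basis $\mathcal V$ of $\mathbb R^n$ and
write all vectors and matrices in its coordinates. Let
$\mathcal P=\{P_j\}_{j=1}^M$ be a partition of $\mathcal V$ into {\bf patches}.
For $S\subset\mathcal V$, the {\bf truncation} $x|_S$ agrees with $x$ on $S$ and
vanishes elsewhere. We abbreviate $x_j=x|_{P_j}$.

\begin{definition}[Interior and closed energy]
An {\bf energy decomposition} is a finite sum $A=\sum E$ of symmetric matrices
$E\succeq0$. An element $E$ is \emph{interior} to $P_j$ if all its nonzero rows
are indexed by $P_j$, and is \emph{crossing} if it is interior to no patch. Let
$E^d$ be the diagonal matrix with entries $E^d_{aa}=\sum_{a'}|E_{aa'}|$. The
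{\bf interior energy} and the {\bf closed energy} of $P_j$ are the operators on
$\Span P_j$ given by
\[
\uA_j=\sum_{E\text{ interior to }P_j}E,\qquad
\oA_j=\uA_j+\sum_{E\text{ crossing}}(E^d)_{P_j\times P_j}.
\]
\end{definition}

The following bounds appear in \cite[Section 2]{HHLZ}.

\begin{proposition}
For every $x\in\mathbb R^n$,
\begin{equation}\label{eq:sandwich}
\sum_j x_j^T\uA_jx_j\le\|x\|_A^2\le\sum_j x_j^T\oA_jx_j .
\end{equation}
In particular, $\oA_j$ is positive definite on $\Span P_j$.
\end{proposition}

\begin{proof}
The interior elements contribute equally to all three expressions. A crossing
element contributes $0$, $x^TEx$ and $x^TE^dx$ respectively, and
$0\le x^TEx\le\frac12\sum_{a,a'}|E_{aa'}|(x_a^2+x_{a'}^2)=x^TE^dx$.
\end{proof}

\section{Operator Compression}\label{sec:compression}

\subsection{The coarse space $\Phi$}

On each patch choose any subspace $\Phi_j\subset\Span P_j$, and let $U_j$ be its
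Euclidean orthogonal complement in $\Span P_j$. We also write $\Phi_j$ for a
matrix whose columns are an orthonormal basis of this subspace, and set
\[
\Phi=[\Phi_1,\dots,\Phi_M]=[\varphi_1,\dots,\varphi_N],\qquad
U=\ker\Phi^T=U_1\oplus\dots\oplus U_M .
\]

\begin{definition}[Local constants]\label{def:factors}
Let $\alpha=\alpha(\mathcal P)$ be the least number $\ge1$ such that
\[
u^T\oA_ju\le\alpha\,u^T\uA_ju\qquad\text{for all $j$ and all }u\in U_j .
\]
The {\bf condition factor} $\delta(P_j)$ is the least number $\ge0$ such that
$x^Tx\le\delta(P_j)\,x^T\oA_j^{-1}x$ for all $x\in\Phi_j$.
\end{definition}

We assume $\alpha<\infty$, which means that each $\uA_j$ is positive definite on
$U_j$. Remark~\ref{rem:scope} covers the remaining, trivial, case.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $u\in U$ and $y=\sum_jt_ju_j$ with $|t_j|\le1$. Then $y\in U$ and
$\|y\|_A^2\le\alpha\|u\|_A^2$. In particular, this holds for $y=u|_S$ whenever
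$S$ is a union of patches.
\end{lemma}

\begin{proof}
Each $u_j$ lies in $U_j$, so $y\in U$. By \eqref{eq:sandwich},
\[
\|y\|_A^2\le\sum_j u_j^T\oA_ju_j\le\alpha\sum_j u_j^T\uA_ju_j
\le\alpha\|u\|_A^2. \qedhere
\]
\end{proof}

\subsection{The basis $\Psi$ and its exponential decay}

Fix an index $i$, and let $P_j$ be the patch that supports $\varphi_i$.

\begin{definition}[Layers and local approximators]
Put $S_0=P_j$, and let $S_{k+1}$ be the union of the patches containing an index
$a'$ with $A_{aa'}\ne0$ for some $a\in S_k$. With $e_i$ the $i$th unit vector of
$\mathbb R^N$, let
\[
X=\{x:\Phi^Tx=e_i\},\qquad X_k=\{x\in X: x\text{ is supported in }S_k\}.
\]
The basis vector $\psi=\psi_i$ minimizes $\|x\|_A$ on $X$, and its {\bf local
approximator} $\psi^k=\psi_i^k$ minimizes $\|x\|_A$ on $X_k$.
\end{definition}

All these affine spaces contain $\varphi_i$, so the minimizers exist and are
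unique. The sets $S_k$ increase because $A_{aa}>0$. By construction,
\begin{equation}\label{eq:local}
x\text{ is supported in }S_k\quad\Longrightarrow\quad
Ax\text{ is supported in }S_{k+1}.
\end{equation}
Since $X=\psi+U$, minimality of $\psi$ means that
\begin{equation}\label{eq:orth}
\langle\psi,u\rangle_A=0\qquad\text{for all }u\in U.
\end{equation}
Thus $\|x\|_A^2=\|\psi\|_A^2+\|x-\psi\|_A^2$ on $X$, and therefore
\begin{equation}\label{eq:best}
\|\psi^k-\psi\|_A\le\|x-\psi\|_A\le\|x\|_A\qquad\text{for all }x\in X_k.
\end{equation}

\begin{theorem}[Exponential decay]\label{thm:main}
In the setting above, for every $k\ge0$,
\[
\|\psi^k-\psi\|_A^2\le\Big(\frac{\alpha-1}{\alpha}\Big)^k\|\psi^0-\psi\|_A^2
\le\Big(\frac{\alpha-1}{\alpha}\Big)^k\delta(P_j).
\]
\end{theorem}

\begin{proof}
Let $r=\psi^k-\psi\in U$ and $y=r|_{S_{k+1}}$. By Lemma~\ref{lem:trunc},
$y\in U$ and $\|y\|_A^2\le\alpha\|r\|_A^2$. Using \eqref{eq:orth},
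\eqref{eq:local} and \eqref{eq:orth} in turn, we get
\begin{equation}\label{eq:key}
\langle r,y\rangle_A=\langle\psi^k,y\rangle_A=\langle\psi^k,r\rangle_A
=\|r\|_A^2 .
\end{equation}
Since $\psi^k-y/\alpha\in X_{k+1}$, \eqref{eq:best} gives
\[
\|\psi^{k+1}-\psi\|_A^2\le\Big\|r-\frac y\alpha\Big\|_A^2
=\Big(1-\frac2\alpha\Big)\|r\|_A^2+\frac{\|y\|_A^2}{\alpha^2}
\le\Big(1-\frac1\alpha\Big)\|r\|_A^2 .
\]
The first inequality follows by induction.

For the second, which is essentially the computation in \cite{HHLZ}, put
$G_j=\Phi_j^T\oA_j^{-1}\Phi_j$. By definition, $G_j\succeq\delta(P_j)^{-1}I$.
With the unit vector $c=\Phi_j^T\varphi_i$, the vector
$x=\oA_j^{-1}\Phi_jG_j^{-1}c$ lies in $X_0$. So \eqref{eq:best} and
\eqref{eq:sandwich} give
\[
\|\psi^0-\psi\|_A^2\le x^T\oA_jx=c^TG_j^{-1}c\le\delta(P_j). \qedhere
\]
\end{proof}

\begin{remark}\label{rem:scope}
If $\alpha=\infty$, the factor $(\alpha-1)/\alpha$ is read as $1$. The first
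inequality then follows from $X_0\subset X_k$, and the proof of the second is
unchanged. Also, we used only that the $S_k$ are increasing unions of patches
satisfying \eqref{eq:local}. The theorem therefore holds as well if two indices
are called adjacent whenever some energy element couples them.
\end{remark}

\begin{remark}[Comparison with subspace iteration]
In this setting, the method of \cite{KY,KPY,OS} also starts from
\eqref{eq:sandwich} and ends with \eqref{eq:best}. In between, it
(i) constructs an operator $T$ on $U$ from a linear solve on each patch;
(ii) shows that $T$ is self-adjoint for $\langle\cdot,\cdot\rangle_A$, with
spectrum in $[1/\alpha,1]$;
(iii) bounds the norm of a polynomial in $T$ by the spectral theorem; and
(iv) shows inductively that the iterates gain one layer of support per step.
Here these steps are replaced by Lemma~\ref{lem:trunc} and the identity
\eqref{eq:key}. No operator has to be built, because the trial vector is just an
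average of two vectors already at hand:
\[
\psi^k-\frac y\alpha=\Big(1-\frac1\alpha\Big)\psi^k+\frac1\alpha\,\psi|_{S_{k+1}}.
\]
Subspace iteration does give a better rate than the one stated in \cite{HHLZ}.
Theorem~\ref{thm:cheb} recovers that rate by averaging more truncations.
\end{remark}

\section{Further Estimates}\label{sec:further}

We first show how Theorem~\ref{thm:main} gives the accuracy and conditioning of
the compressed operator, in the form established in \cite[Section 3]{HHLZ}.

\begin{corollary}[Compression]\label{cor:compress}
Suppose that $\|u\|_2^2\le\varepsilon^2u^T\uA_ju$ for all $j$ and all
$u\in U_j$. Let $\delta=\max_j\delta(P_j)$,
$\widetilde\Psi=[\psi_1^k,\dots,\psi_N^k]$,
$\widetilde A=\widetilde\Psi^TA\widetilde\Psi$ and
$\tau=\big(N\delta(1-1/\alpha)^k\big)^{1/2}$. Then
\[
\|A^{-1}-\widetilde\Psi\widetilde A^{-1}\widetilde\Psi^T\|_2
\le\big(\varepsilon+\tau\|A^{-1}\|_2\big)^2,\qquad
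\kappa(\widetilde A)\le\big(\sqrt\delta+\tau\big)^2\|A^{-1}\|_2 .
\]
For $\Psi=[\psi_1,\dots,\psi_N]$ in place of $\widetilde\Psi$, both bounds hold
with $\tau=0$.
\end{corollary}

If $\Phi_j$ is spanned by the lowest $q$ eigenvectors of $\uA_j$, the hypothesis
holds with the {\bf error factor}
$\varepsilon=\max_j\lambda_{q+1}(\uA_j)^{-1/2}$, whenever this is finite.

The next bound has the form given by Chebyshev acceleration in
\cite[Lemma 3.2]{KPY}, so we claim only its derivation. We multiply $\psi^0-\psi$
by a weight that is constant on each layer, in the spirit of Agmon's estimates
\cite{Ag}. The case $\alpha=1$ is omitted, since Theorem~\ref{thm:main} then
gives $\psi^1=\psi$.

\begin{theorem}[Chebyshev rate]\label{thm:cheb}
In the setting of Theorem~\ref{thm:main}, suppose $1<\alpha<\infty$ and put
$\rho=(\sqrt\alpha-1)/(\sqrt\alpha+1)$. Then for every $k\ge0$,
\[
\|\psi^k-\psi\|_A\le\frac{2\rho^k}{1+\rho^{2k}}\,\|\psi^0-\psi\|_A .
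\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The exponential decay theorem of \cite{HHLZ} follows from one property of the
energy decomposition: truncation at patch boundaries maps $U$ to itself and
multiplies energy by at most $\alpha$. The argument relies on the discrete
setting and on constraints that live on disjoint patches. It does not apply as
it stands to conforming function spaces or to overlapping constraints, where a
sharp truncation is not admissible and the methods of \cite{MP,KPY,OS} remain
more general.

\section*{Appendix: Proofs of the Further Estimates}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Corollary~\ref{cor:compress}]
Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality give
$\|(\widetilde\Psi-\Psi)c\|_A\le\tau\|c\|_2$ for all $c\in\mathbb R^N$.

Given $b$, let $x=A^{-1}b$, $c=\Phi^Tx$ and $u=x-\Psi c\in U$. By
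\eqref{eq:orth}, the hypothesis and \eqref{eq:sandwich},
$\|u\|_A^2=u^Tb\le\varepsilon\|u\|_A\|b\|_2$. Since
$\|c\|_2\le\|A^{-1}\|_2\|b\|_2$, it follows that
\[
0\le b^T\big(A^{-1}-\widetilde\Psi\widetilde A^{-1}\widetilde\Psi^T\big)b
=\min_{c'}\|x-\widetilde\Psi c'\|_A^2
\le\big(\varepsilon+\tau\|A^{-1}\|_2\big)^2\|b\|_2^2 .
\]
This proves the first bound.

Now let $c\in\mathbb R^N$ be arbitrary, with blocks $c_j$. The vector
$x=\sum_j\oA_j^{-1}\Phi_jG_j^{-1}c_j$ lies in $\Psi c+U$. By \eqref{eq:orth} and
\eqref{eq:sandwich},
$\|\Psi c\|_A^2\le\|x\|_A^2\le\sum_jc_j^TG_j^{-1}c_j\le\delta\|c\|_2^2$. Hence
$\lambda_{\max}(\widetilde A)\le(\sqrt\delta+\tau)^2$. Finally,
$\Phi^T\widetilde\Psi=I$ implies $\|\widetilde\Psi c\|_2\ge\|c\|_2$, so
$\lambda_{\min}(\widetilde A)\ge\lambda_{\min}(A)$. The same arguments apply to
$\Psi$ with $\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheb}]
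Write $\rho=e^{-\theta}$. Then $\cosh\theta=(\alpha+1)/(\alpha-1)$, and the
factor to be proved is $1/\cosh k\theta$.

Let $z_0=\psi^0-\psi$ and $z_l=z_0|_{\mathcal V\setminus S_l}$ for $l\ge1$. Then
$z_l\in U$ and $\psi+z_l\in X_l$ for all $l\ge0$. For $m>l$, \eqref{eq:orth} and
\eqref{eq:local} give
\[
\langle z_l,z_m\rangle_A=\langle\psi+z_l,z_m\rangle_A=0 .
\]
As the $S_l$ are eventually constant, this also shows that $z_l=0$ for large
$l$. For a real sequence $f=(f_l)_{l\ge0}$ with $f_0=0$, put
\[
z(f)=\sum_{l\ge1}f_l\,(z_{l-1}-z_l)=\sum_{l\ge0}(f_{l+1}-f_l)\,z_l\in U .
\]
Orthogonality gives $\|z(f)\|_A^2=\sum_{l\ge0}(f_{l+1}-f_l)^2\|z_l\|_A^2$. The
vectors $z_{l-1}-z_l$ are supported on disjoint unions of patches. So replacing
$f_l$ by $(-1)^lf_l$ only changes the sign of $z(f)$ on some patches, and
Lemma~\ref{lem:trunc} yields
\[
\sum_{l\ge0}(f_{l+1}+f_l)^2\|z_l\|_A^2
\le\alpha\sum_{l\ge0}(f_{l+1}-f_l)^2\|z_l\|_A^2 .
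\]
After rearranging and dividing by $\alpha-1$, this reads
\begin{equation}\label{eq:hardy}
\sum_{l\ge0}\big(f_l^2+f_{l+1}^2-2f_lf_{l+1}\cosh\theta\big)\|z_l\|_A^2\ge0 .
\end{equation}

Let $t=\tanh k\theta$ and $\eta_0=f_0=0$. For $l\ge1$, choose
\[
s_l=\theta\max(k+1-l,0),\qquad \eta_l=1-t\tanh s_l,\qquad f_l=t/\cosh s_l .
\]
Since $\eta_l=1$ for $l>k$, we have
$\psi+z(\eta)=\sum_{l=0}^k(\eta_{l+1}-\eta_l)(\psi+z_l)\in X_k$. By
\eqref{eq:best} and \eqref{eq:hardy},
\[
\|\psi^k-\psi\|_A^2\le\|z(\eta)\|_A^2\le\sum_{l\ge0}\beta_l\|z_l\|_A^2,
\]
where $\beta_l=(\eta_{l+1}-\eta_l)^2+f_l^2+f_{l+1}^2-2f_lf_{l+1}\cosh\theta$.
For $l>k$, we have $\beta_l=2t^2(1-\cosh\theta)\le0$. For $1\le l\le k$, we have
$\theta=s_l-s_{l+1}$, and therefore
\[
\beta_l=2t^2\Big(1-\tanh s_l\tanh s_{l+1}
-\frac{\cosh(s_l-s_{l+1})}{\cosh s_l\cosh s_{l+1}}\Big)=0 .
\]
Finally, $\beta_0=(1-t^2)^2+t^2(1-t^2)=1/\cosh^2k\theta$, which completes the
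proof.
\end{proof}

\end{document}
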